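# Minimax Exposure Design for Predicting Sparse Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how a total exposure $nr$ should be divided among $n$ Poisson sites, at most $s$ of which have a rate above a background $b$, when the goal is a predictive density under the Kullback–Leibler loss. We find the sharp asymptotic minimax risk of randomized, multi-round and fully sequential designs. For $b=0$, no design improves on equal exposures. For every $b>0$, merely drawing the exposures at random lowers the sharp constant, and it halves the constant for estimation. With $K\ge2$ rounds the risk is $s/(2r)$ times the $K$-fold iterated logarithm of $n/s$. With unlimited rounds it is $s\max_{\lambda>b}D(\lambda,b)e^{-rD(b,\lambda)}$, where $D$ is the Poisson divergence, and a branching design is optimal. We also treat fading backgrounds, unknown backgrounds and Gaussian models.

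**Keywords:** Adaptive sensing; Branching process; Kullback–Leibler divergence; Missing completely at random; Poisson model; Sparsity.

## 1 Introduction

A predictive density forecasts the whole distribution of future observations. Yano, Kaneko and Komaki [14] determined how accurate such a forecast can be when most of a large number of Poisson rates are zero. In their main model every site is watched for the same length of time. They also consider unequal times, as a description of missing data.

In surveillance, photon counting and targeted sequencing, these times, or *exposures*, can be chosen. The aim of this paper is to find the best choice. The answer depends on whether the quiet sites have rate zero or a positive background rate, a variant mentioned at the end of [14].

### 1.1 Problem setting and contributions

For $b\ge0$ and an integer $1\le s<n$, let
$$\Theta_b[s]=\{\theta\in[b,\infty)^n:\#\{i:\theta_i>b\}\le s\}.$$
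The parameter space of [14] is $\Theta_0[s]$.

A *design with $K$ rounds* uses an auxiliary random element $\omega$ whose law is free of $\theta$. In round $k$ it chooses exposures $t_{k,i}\ge0$ as functions of $\omega$ and of all earlier counts. It then observes conditionally independent counts $X_{k,i}\sim\mathrm{Po}(t_{k,i}\theta_i)$. On every outcome it must respect the budget
$$\sum_{k,i}t_{k,i}\le nr .$$
The future observation has law $q_\theta=\otimes_i\mathrm{Po}(\theta_i)$ and is independent of the data. A *procedure* is a design together with a predictive density $\hat q$, and its risk is $\mathbb E_\theta\mathrm{KL}(q_\theta,\hat q)$.

Let $\mathcal R_K$ be the minimax risk over $\Theta_b[s]$ among procedures with $K$ rounds, and put $\mathcal R_\infty=\inf_K\mathcal R_K$. Let $\mathcal R_0$ be the minimax risk for one round with all exposures equal to $r$. Restricting $\hat q$ to plug-in densities $q_{\hat\theta}$ defines the estimation risks $\mathcal E_K\ge\mathcal R_K$.

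Throughout, $r>0$ is fixed, $n\to\infty$ and $\eta=s/n\to0$. The sparsity $s$ may stay bounded. Put $L_0=1/\eta$, $L_{k+1}=\log L_k$ and $L=L_1$. The table gives the minimax predictive risk divided by $s$, up to a factor $1+o(1)$.

| Design | $b=0$ | fixed $b>0$ |
|---|---|---|
| Equal exposures | $\mathcal C_rL$ | $L/(1+r)$ |
| One randomized round | $\mathcal C_rL$ | $\mathcal A_rL$ |
| $K\ge2$ rounds | $\mathcal C_rL$ | $L_K/(2r)$ |
| Unlimited rounds | $\mathcal C_rL$ | $\mathcal V_{r,b}$ |

The upper left entry is due to [14]. The others are Theorems 2.1–2.4, where the constants are defined. For $r=b=1$ they are $\mathcal C_1=1/4$, $\mathcal A_1=1/3$ and $\mathcal V_{1,1}\approx0.54$.

### 1.2 Literature review

Sharp minimax theory under sparsity usually takes the design as given. For Gaussian means it goes back to Donoho, Johnstone, Hoch and Stern [5]. Mukherjee and Johnstone [10, 11] found the predictive constant $1/(1+r)$, and Zhai and Ročková [15] attain it with the horseshoe prior. The Poisson constants are in [14].

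Work on adaptive sensing has concentrated on detection and support recovery; see Haupt, Castro and Nowak [7] and Castro [4]. Malloy and Nowak [9] show that sequential recovery is governed by the divergence from the null to the alternative, and non-sequential recovery by the reverse divergence. Both appear in $\mathcal V_{r,b}$. Iterated logarithms under limited adaptivity appear in Agarwal, Agarwal, Assadi and Khanna [1], who study the selection of the best coins up to constant factors.

The closest results on estimation are Gaussian. Arias-Castro, Candès and Davenport [2] bound the minimax squared error below by $s/(7r)$ for large $s$, allowing general linear measurements. Wei and Hero [13] analyse two-stage Bayesian allocation. To our knowledge, the sharp minimax constant over randomized or adaptive exposures was not known for prediction or estimation, in either model.

Several of our tools are borrowed. The symmetrization in Lemma 4.1 is in the spirit of [4], and Lemma 4.2 is a form of Wald's bound [12]. The branching design is the sequential test of Dvoretzky, Kiefer and Wolfowitz [6], read generation by generation as in Kendall's treatment of busy periods [8]. Uniform randomization under a mean constraint is familiar from Bell and Cover [3].

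### 1.3 Organization and notation

Section 2 states and discusses the main results, and Section 3 gives extensions. Section 4 proves the main theorems from lemmas that are proved in Section 5. Section 6 concludes. The Appendix proves the extensions.

We write $D(\lambda,\mu)=\lambda\log(\lambda/\mu)-\lambda+\mu=\mathrm{KL}(\mathrm{Po}(\lambda),\mathrm{Po}(\mu))$ and $\log^*(n/s)=\min\{k:L_k\le1\}$. The relation $a_n\sim a_n'$ means $a_n/a_n'\to1$. Constants $c,C>0$ are free of $n$ and may change between appearances. We often use $L_j\ge2L_{j+1}$.

## 2 Predictive density under designed exposures

### 2.1 Main results

The first theorem says that the constants of [14] cannot be improved by any design. Let $\mathcal C_r=r^r/(r+1)^{r+1}$.

**Theorem 2.1.** *Let $b=0$. For every $K\in\{0,1,\dots,\infty\}$,*
$$\mathcal R_K\sim\mathcal C_r\,sL,\qquad \mathcal E_K\sim\frac{sL}{er}.$$

With a positive background, equal exposures are beaten even by a design that never looks at the data. Let
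$$\mathcal A_r=\max_{k=1,2,\dots}\frac{2(k-r)}{k(k+1)}.$$
We have $\mathcal A_r<1/(1+r)$ for all $r>0$, and $\mathcal A_r=1/(1+2r)$ when $2r$ is an integer.

**Theorem 2.2.** *Fix $b>0$. Then*
$$\mathcal R_0\sim\frac{sL}{1+r},\qquad\mathcal R_1\sim\mathcal A_r\,sL,\qquad\mathcal E_0\sim\frac{sL}{r},\qquad\mathcal E_1\sim\frac{sL}{2r}.$$

Each further round applies another logarithm. From two rounds on, the gap between prediction and estimation disappears.

**Theorem 2.3.** *Fix $b>0$. Let $K=K_n\ge2$ satisfy $K_n-\log^*(n/s)\to-\infty$, as any fixed $K$ does. Then*
$$\mathcal R_K\sim\mathcal E_K\sim\frac{sL_K}{2r}.$$

The last theorem identifies where the improvement stops. Let
$$\mathcal V_{r,b}=\max_{\lambda>b}D(\lambda,b)\,e^{-rD(b,\lambda)}.$$

**Theorem 2.4.** *Fix $b>0$. If $K=\infty$, or if $K_n-\log^*(n/s)\to+\infty$, then*
$$\mathcal R_K\sim\mathcal E_K\sim\mathcal V_{r,b}\,s.$$

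The lower bounds reduce an arbitrary procedure to one for a single site, with a constraint on its mean exposure under the background. The upper bounds run explicit one-site procedures in parallel.

### 2.2 Discussions

#### 2.2.1 Zero and positive backgrounds

Since $\mathcal C_rL=\max_\lambda e^{-rD(0,\lambda)}(1-e^{-\lambda})L$, Theorems 2.1 and 2.4 have the same form. Each multiplies the smallest achievable probability of overlooking a site by the loss from overlooking it. At $b=0$, equal exposures already achieve that probability. The loss is then of order $L$, because this is the price of a count at a site that was forecast to be empty.

A background raises the risk under equal exposures, but lowers it under sequential designs. To see the dependence on $b$, substitute $\lambda=be^v$ and $z=rD(b,\lambda)$:
$$r\mathcal V_{r,b}=\max_{z>0}\,ze^{-z}\,\frac{ve^v-e^v+1}{e^v-1-v},\qquad\text{where } e^v-1-v=\frac z{rb},\ v>0 .$$
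The fraction increases in $v$ from $1$, is at most $1+v$, and is asymptotic to $v$. Hence $\mathcal V_{r,b}$ decreases in $b$ to $1/(er)$. As $b\to0$ it behaves like $\log(1/b)/(er)$, the estimation risk of [14] with $b$ in place of $\eta$.

#### 2.2.2 Missing completely at random

Theorem 2.2 shows that missing data can be worth arranging. Apart from a small exposure given to every site, an optimal design for prediction with integer $2r$ draws each exposure uniformly from $\{0,1,\dots,2r\}$. For $r\le1/2$ it observes a random fraction $r$ of the sites for unit time. For estimation, the uniform law on $[0,2r]$ is optimal. Equal exposures leave one rate just below the detection threshold at every site, whereas random exposures spread the thresholds.

The gain requires that $\theta$ be fixed before the exposures are drawn. In a deterministic one-round design, a positive fraction of the sites has exposure at most $r+\varepsilon$. Restricting $\theta$ to these sites shows that the constant of $\mathcal R_0$ cannot be improved.

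The same restriction argument bears on Proposition 3.3 in the arXiv version of [14], which gives the average of the site-wise constants as the constant conditional on the exposures. If the exposures take two values $r_1<r_2$ with positive frequencies, the conditional constant is at least $\mathcal C_{r_1}$, which exceeds that average. We do not use that proposition.

#### 2.2.3 The branching design

Let $\lambda^*$ attain $\mathcal V_{r,b}$, and put
$$d=\frac{\log(\lambda^*/b)}{\lambda^*-b},\qquad t^*=r(1-bd).\tag{2.1}$$
Then $bd<1<\lambda^*d$. The design behind Theorem 2.4 exposes every site for time $t^*$, and afterwards for $d$ times its latest count. Sites that accumulate many counts go to a confirmation stage.

The counts at one site form a Galton–Watson process, which is subcritical under the background. Sequential analysis suggests that this rule is best against the single rate $\lambda^*$. The rate is unknown, however, so we also need $\lambda^*$ to be the worst rate for the rule. Lemma 4.7 shows that this holds for all $r$ and $b$.

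## 3 Extensions

### 3.1 Fading background

The first extension connects the two columns of the table.

**Proposition 3.1.** *Let $b=b_n$ satisfy $\log(1/b_n)/L\to\beta\in(0,\infty)$, and let $Y_\lambda\sim\mathrm{Po}(\lambda)$. For $2\le K\le\infty$,*
$$\mathcal R_K\sim sL\max_{\lambda>0}e^{-r\lambda}\,\mathbb E\min(\beta Y_\lambda,1),\qquad\mathcal E_K\sim\frac{\min(\beta,1)}{er}\,sL.$$

Thus sequential designs go below the constants of [14] exactly when $\beta<1$.

### 3.2 Unknown background and sparsity

**Proposition 3.2.** *Fix $0<b_1<b_2$ and $\delta>0$. There is a plug-in procedure, depending on neither $b$ nor $s$, whose maximum risk over $\Theta_b[s]$ is at most $\{\mathcal V_{r,b}+\delta+o(1)\}s$ for every $b\in[b_1,b_2]$ and every sequence with $s\to\infty$ and $s\log n=o(n)$.*

### 3.3 Gaussian models

Suppose that exposure $t$ at site $i$ yields an observation from $N(t\theta_i,t)$ and that the future observation is $N(\theta,I_n)$. Let $\theta\in[0,\infty)^n$ have at most $s$ nonzero entries.

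**Proposition 3.3.** *The conclusions of Theorems 2.2–2.4 hold in this model, with $\mathcal V_{r,b}$ replaced by $1/(er)$.*

In particular, the classical minimax squared error $2sL/r$ of [5] becomes $sL/r$ with random sample sizes, $sL_K/r$ with $K$ rounds, and $2s/(er)$ with unlimited rounds.

## 4 Proofs of main theorems

### 4.1 Supporting lemmas

Let $X\sim\mathrm{Po}(t\lambda)$. Jensen's inequality and $\mathbb E[t\lambda/(X+1)]\le1$ give
$$\mathbb E\,D\big(\lambda,(X+1)/t\big)\le1/t.\tag{4.1}$$
We also use the Chernoff bounds $\mathbb P(X\ge t\gamma)\le e^{-tD(\gamma,\lambda)}$ for $\gamma\ge\lambda$, and $\mathbb P(X\le\kappa t\lambda)\le e^{-(1-\kappa)^2t\lambda/2}$ for $0\le\kappa\le1$.

A *one-site procedure* is a procedure for a single site with rate $\lambda$. It has exposures $t_k$ and counts $X_k$. Its total exposure $T=\sum_kt_k$ is bounded but not subject to a budget. Its risk is denoted by $\rho(\lambda)$. For $\lambda>b$, let
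$$\ell_k=\sum_{j\le k}\{X_j\log(\lambda/b)-t_j(\lambda-b)\},\qquad\Lambda=Y_\lambda\log(\lambda/b)-(\lambda-b),$$
where $Y_\lambda\sim\mathrm{Po}(\lambda)$, and $0\cdot\infty=0$ when $b=0$. Then $e^{-\ell_k}$ is the density of $\mathbb P_b$ with respect to $\mathbb P_\lambda$ for $\omega$ and the first $k$ rounds. The law of $t_1$ is free of $\lambda$. Define
$$J(\lambda,z)=\big\{-\mathbb E\log(e^{-\Lambda}+e^{-z})\big\}_+,\qquad J^{\rm e}(\lambda,z)=\Big\{\lambda\log\frac{\lambda}{b+\lambda e^{-z}}-\lambda+b\Big\}_+ .$$
Both functions are nondecreasing in $z$ and vanish at $z=-\infty$. Moreover,
$$J(\lambda,z)\ge\mathbb E\min(\Lambda,z)-\log2.\tag{4.2}$$

The first three lemmas give the lower bounds.

**Lemma 4.1.** *Suppose that a procedure with $K<\infty$ rounds has maximum risk $sM<\infty$. For every probability $\pi$ on $(b,\infty)$, there is a one-site procedure with $K$ rounds such that $\mathbb E_bT\le r/(1-\eta)$ and*
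$$\Big(1+\frac1{(1-\eta)L}\Big)M\ge\int\mathbb E_\lambda J(\lambda,L-\log L-\ell_K)\,\pi(d\lambda).$$
*If the original procedure is plug-in, $J$ may be replaced by $J^{\rm e}$. If it uses equal exposures, then $K=1$ and $t_1=r$.*

**Lemma 4.2.** *For every one-site procedure, $\lambda>b\ge0$ and $x\ge1$,*
$$\mathbb P_\lambda(\ell_K\le x)\ge(1-e^{-x})\exp\Big\{-\frac{D(b,\lambda)\,\mathbb E_bT+xe^{-x}}{1-e^{-x}}\Big\}.$$

**Lemma 4.3.** *Fix $b,u>0$ and $\delta\in(0,1)$. Let $K=K_n\ge1$ satisfy $L_K\to\infty$, and let $\lambda_u>b$ solve $D(\lambda_u,b)=L_K/u$. Uniformly over one-site procedures with $K$ rounds and $\mathbb E_bT\le2r$,*
$$\mathbb P_{\lambda_u}\{\ell_K\le(1-\delta/2)L\}\ge\mathbb P\{t_1\le(1-\delta)u\}-o(1).$$

The remaining lemmas give the upper bounds. The first converts a bound on mean exposure into a strict budget.

**Lemma 4.4.** *Fix $\varepsilon\in(0,r/3)$. Suppose that a one-site procedure has $\mathbb E_bT\le r-3\varepsilon$ and $T\le T_n$, where $T_n=O(\log n)$ and $sT_n=o(n)$. Then a procedure for $n$ sites with the same number of rounds has maximum risk at most*
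$$s\sup_{\lambda>b}\rho(\lambda)+n\rho(b)+o(1).$$
*It is plug-in if the one-site procedure is.*

The conditions on $T_n$ hold whenever $T_n=O(L)$. Now put $g(t,u)=u^{-1}\min\{1,(u-t)_+\}$.

**Lemma 4.5.** *Fix $b>0$ and a law for $t_1$ with compact support in $(0,\infty)$. As $a\to\infty$, uniformly in $\lambda>b$,*
$$\mathbb E_\lambda\min\{D(\lambda,b),(a-\ell_1)_+\}\le a\Big\{\sup_{u>0}\mathbb E\,g(t_1,u)+o(1)\Big\},$$
$$D(\lambda,b)\,\mathbb P_\lambda(\ell_1\le a)\le a\Big\{\sup_{u>0}\frac{\mathbb P(t_1\le u)}u+o(1)\Big\}.$$

**Lemma 4.6** (confirmation stage). *Fix $0<\bar b<\lambda_0$. For every $m\ge1$ with $L_m\ge1$, there is a one-site design with $m$ rounds that either discards the site or confirms it with an estimate $\hat\lambda$. With $c,C$ depending only on $\bar b$ and $\lambda_0$, the following hold.*

*(a) For all $\lambda$, we have $T\le CL$ and $\mathbb E_\lambda[D(\lambda,\hat\lambda);\text{confirm}]\le C/L$.*

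*(b) For $\lambda\le\bar b$, we have $\mathbb E_\lambda T\le CL_m$ and $\mathbb E_\lambda[D(\lambda,\hat\lambda);\text{confirm}]\le C\eta^2$.*

*(c) For $\lambda\ge\lambda_0$, we have $\mathbb P_\lambda(\text{discard})\le Ce^{-c\lambda L_m}$.*

**Lemma 4.7** (saddle point). *Let $b>0$, and take $d,t^*$ from (2.1). Let $x(\lambda)$ be the largest root of $x=\lambda(1-e^{-dx})$. Then*
$$\max_{\lambda\ge b}D(\lambda,b)\,e^{-t^*x(\lambda)}=\mathcal V_{r,b}.$$

In what follows, $sM$ is the maximum risk of an arbitrary procedure in the class considered. In the upper bounds, $\varepsilon>0$ is small and $r'=r-4\varepsilon$. We let $\varepsilon\to0$ after $n\to\infty$, using the continuity of the constants in $r$.

### 4.2 Proof of Theorem 2.1

**Step 1: Lower bound.** Fix $\lambda>0$ and let $\pi$ be the point mass at $\lambda$ in Lemma 4.1. Lemma 4.2 gives $\mathbb P_\lambda(\ell_K\le\log L)\ge e^{-r\lambda}-o(1)$, uniformly in $K$. With $z=L-2\log L$, it follows that
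$$(1+o(1))M\ge\{e^{-r\lambda}-o(1)\}J(\lambda,z).\tag{4.3}$$
Here $\Lambda=\infty$ if $Y_\lambda\ge1$, and $\Lambda=-\lambda$ otherwise. So (4.2) gives $J(\lambda,z)\ge(1-e^{-\lambda})z-O(1)$. The choice $\lambda=\log(1+1/r)$ yields $\liminf M/L\ge\mathcal C_r$. For plug-in procedures, use $J^{\rm e}(\lambda,z)\ge\lambda z-\lambda$ and $\lambda=1/r$.

**Step 2: Upper bound.** Theorem 2.1 and Proposition 2.1 of [14] state that $\mathcal R_0\sim\mathcal C_rsL$ and $\mathcal E_0\sim sL/(er)$ when $b=0$. Finally, $\mathcal R_K\le\mathcal R_0$ and $\mathcal E_K\le\mathcal E_0$. ∎

### 4.3 Proof of Theorem 2.2

**Step 1: Lower bound for prediction.** Fix $u>0$, and let $D(\lambda_u,b)=L/u$. Then $\Lambda$ has mean $L/u$ and variance $\lambda_u\log^2(\lambda_u/b)=O(L\log L)$. Given $t_1\le u$, the variable $\ell_1$ has mean $t_1L/u$ and variance $O(L\log L)$. Apply (4.2) when $t_1\le u$, and $J\ge0$ otherwise. This gives
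$$L^{-1}\,\mathbb E_{\lambda_u}J(\lambda_u,L-\log L-\ell_1)\ge\mathbb E\,g(t_1,u)-o(1).$$
For equal exposures, Lemma 4.1 with $u=r+1$ gives the constant $1/(1+r)$.

For a general design, fix an integer $k\ge1$. Let $\pi$ put mass $2j/\{k(k+1)\}$ on $\lambda_j$ for $j=1,\dots,k$. Since $\sum_{j=1}^k\min\{1,(j-t)_+\}=(k-t)_+$, Lemma 4.1 gives
$$(1+o(1))\frac ML\ge\frac{2\,\mathbb E(k-t_1)_+}{k(k+1)}-o(1)\ge\frac{2(k-r)}{k(k+1)}-o(1).$$
Maximizing over $k$ gives $\mathcal A_r$.

**Step 2: Lower bound for estimation.** Fix $\delta\in(0,1)$. Since $\lambda_u=O(L)$, we have $J^{\rm e}(\lambda_u,\delta L/3)=L/u-o(1)$. Lemma 4.3 with $K=1$ therefore gives
$$\frac uL\,\mathbb E_{\lambda_u}J^{\rm e}(\lambda_u,L-\log L-\ell_1)\ge\mathbb P\{t_1\le(1-\delta)u\}-o(1).\tag{4.4}$$
For equal exposures, take $u=r/(1-\delta)$ and let $\delta\to0$ to obtain $1/r$.

For a general design, let $\pi$ be the law of $\lambda_U$, where $U$ has density $u/(2r^2)$ on $(0,2r)$. The error in (4.4) is uniform over designs and may be taken to be at most $1$. By dominated convergence,
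$$(1+o(1))\frac ML\ge\frac1{2r^2}\int_0^{2r}\mathbb P\{t_1\le(1-\delta)u\}\,du-o(1)\ge\frac1{2r^2}\Big(2r-\frac{\mathbb E\,t_1}{1-\delta}\Big)-o(1).\tag{4.5}$$
Since $\mathbb E\,t_1\le r+o(1)$, letting $\delta\to0$ gives $1/(2r)$.

**Step 3: Upper bound for prediction.** Let $t_1\ge\varepsilon$ be bounded. Let $p$ be the probability that a $\mathrm{Po}(t_1b)$ variable is at least the observed $X_1$. Then
$$\mathbb P_b(p\le v)\le v,\qquad\log(1/p)\ge\ell_1\quad\text{for every }\lambda>b.\tag{4.6}$$
The second bound is Markov's inequality, because $\ell_1$ increases in $X_1$ and $\mathbb E_b[e^{\ell_1}\mid t_1]=1$.

Put $h=\eta/L$, $w=\min(1/2,h/p)$ and $\hat\lambda=(X_1+1)/t_1$. Predict with
$$(1-w)\,\mathrm{Po}(b)+w\,\mathrm{Po}(\hat\lambda).$$
Under the background, $\rho(b)\le2\mathbb E_bw\le2h\{1+\log(1/h)\}=O(\eta)$.

At $\lambda>b$, the loss is bounded both by $D(\lambda,b)+\log2$ and by $D(\lambda,\hat\lambda)+\log(1/w)$. By (4.1) and (4.6),
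$$\rho(\lambda)\le\mathbb E_\lambda\min\{D(\lambda,b),(L-\ell_1)_+\}+\log(2L)+1/\varepsilon .$$
Lemma 4.5 bounds this by $L\sup_u\mathbb E\,g(t_1,u)+o(L)$. For $t_1=r$ the supremum is $1/(1+r)$, and the product over the sites gives the bound on $\mathcal R_0$.

For $\mathcal R_1$, put $\alpha=\mathcal A_{r'}$ and $t_1=\varepsilon+N$. Here $N$ is integer-valued with $\mathbb P(N\ge j)=(1-\alpha j)_+$ for $j\ge0$. By the definition of $\alpha$,
$$\mathbb EN=\max_{k\ge0}\{k-\alpha k(k+1)/2\}=r'.$$
Every atom of $N$ has mass at most $\alpha$, so
$$\mathbb E\,g(t_1,u)\le\frac\alpha u\sum_{j\ge0}\min\{1,(u-j)_+\}=\alpha .$$
Lemma 4.4 now gives the bound.

**Step 4: Upper bound for estimation.** Put $a=(1+\varepsilon)L$. Report $\hat\lambda$ if $p\le e^{-a}$, and report $b$ otherwise. All moments of $D(b,\hat\lambda)$ are finite under $\mathbb P_b$. Hölder's inequality therefore gives $\rho(b)\le Ce^{-a/(1+\varepsilon)}=C\eta$. By (4.1) and (4.6),
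$$\rho(\lambda)\le D(\lambda,b)\,\mathbb P_\lambda(\ell_1\le a)+1/\varepsilon .$$
Apply Lemma 4.5. For $t_1=r$ its supremum is $1/r$. For $t_1$ uniform on $[\varepsilon,2r-9\varepsilon]$, the supremum is at most $1/(2r-10\varepsilon)$. In that case $\mathbb E\,t_1=r'$, so Lemma 4.4 applies. ∎

### 4.4 Proof of Theorem 2.3

The assumption on $K$ implies $L_K\to\infty$ and $L_K=o(L)$.

**Step 1: Lower bound.** Let $D(\lambda_u,b)=L_K/u$. Then $\Lambda$ has mean $L_K/u=o(L)$ and variance $O(L_K\log L_K)$. By (4.2), $J(\lambda_u,\delta L/3)\ge(1-o(1))L_K/u$. Lemma 4.3 yields
$$\frac u{L_K}\,\mathbb E_{\lambda_u}J(\lambda_u,L-\log L-\ell_K)\ge\mathbb P\{t_1\le(1-\delta)u\}-o(1).$$
Integrating as in (4.5) gives $\liminf M/L_K\ge1/(2r)$.

**Step 2: Upper bound.** Draw $t_1$ uniformly from $[\varepsilon,2r-9\varepsilon]$, and put $a=(1+\varepsilon)L_K$. If $p\le e^{-a}$, run the confirmation stage with $m=K-1$, $\bar b=b$ and $\lambda_0=2b$. Report its estimate if the site is confirmed, and report $b$ in all other cases.

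We have $T=O(L)$. Since $e^{-a}=L_{K-1}^{-1-\varepsilon}$, Lemma 4.6(b) gives, for large $n$,
$$\mathbb E_bT\le r'+CL_{K-1}^{-\varepsilon}\le r-3\varepsilon,\qquad\rho(b)\le C\eta^2 .$$
For $\lambda>b$,
$$\rho(\lambda)\le D(\lambda,b)\,\mathbb P_\lambda(\ell_1\le a)+D(\lambda,b)\,\mathbb P_\lambda(\text{discard})+C/L .$$
The middle term is bounded uniformly in $\lambda$: directly for $\lambda\le\lambda_0$, and by Lemma 4.6(c) otherwise. By Lemma 4.5, the first term is at most $(1+o(1))a/(2r-10\varepsilon)$. Lemma 4.4 completes the proof. ∎

### 4.5 Proof of Theorem 2.4

**Step 1: Lower bound.** Apply Lemma 4.1 with the point mass at $\lambda^*$, and Lemma 4.2 with $x=\log L$. Uniformly in $K$,
$$(1+o(1))M\ge\{e^{-rD(b,\lambda^*)}-o(1)\}\,J(\lambda^*,L-2\log L).$$
By monotone convergence, $J(\lambda^*,z)\to\mathbb E\Lambda=D(\lambda^*,b)$ as $z\to\infty$. Hence $\liminf M\ge\mathcal V_{r,b}$.

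**Step 2: Upper bound.** Define $\lambda^*$, $d$ and $t^*$ with $r'$ in place of $r$. Fix an integer $H$, to be chosen below. Set $t_1=t^*$ and $t_{k+1}=dX_k$. *Drop* the site when a count is zero, and *promote* it when its cumulative count reaches $H$. One of these events occurs within $H$ rounds, after an exposure of at most $t^*+dH$.

The counts are the first generations of a Galton–Watson process with $\mathrm{Po}(t^*\lambda)$ ancestors and $\mathrm{Po}(d\lambda)$ offspring. The extinction probability $\xi$ of one line is the smallest root of $\xi=e^{-d\lambda(1-\xi)}$, so $\lambda(1-\xi)=x(\lambda)$. Therefore
$$\mathbb P_\lambda(\text{drop})\le\mathbb E_\lambda\xi^{X_1}=e^{-t^*x(\lambda)}.\tag{4.7}$$
Under $\mathbb P_b$, the mean total progeny is $t^*b/(1-bd)=r'b$. Thus the mean exposure up to this point is at most $t^*+dr'b=r'$, and $\mathbb P_b(\text{promote})\le r'b/H$.

Promoted sites enter the confirmation stage with $\bar b=b$ and $\lambda_0=1/d$. With the constants of Lemma 4.6, make three choices in order.

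1. Take $A>1$ so large that $CD(\lambda,b)e^{-c\lambda A}\le\varepsilon$ for all $\lambda\ge1/d$.
2. Let $m$ be the largest index with $L_m\ge A$. Then $L_m<e^A$ and $m\le\log^*(n/s)$.
3. Take $H\ge Ce^Ar'b/\varepsilon$.

Then $\mathbb E_bT\le r'+\varepsilon=r-3\varepsilon$ and $T=O(L)$. The number of rounds is at most $H+\log^*(n/s)$, which is eventually at most $K_n$.

Report $\hat\lambda$ at confirmed sites and $b$ elsewhere. For every $\lambda\ge b$,
$$D(\lambda,b)\,\mathbb P_\lambda(\text{not confirmed})\le\mathcal V_{r',b}+\varepsilon.\tag{4.8}$$
For $\lambda\le1/d$ this follows from Lemma 4.7, because $x(\lambda)=0$. For $\lambda>1/d$ it follows from (4.7), Lemma 4.7 and the choice of $A$. Hence $\sup_{\lambda>b}\rho(\lambda)\le\mathcal V_{r',b}+\varepsilon+o(1)$, while $n\rho(b)\le Cn\eta^2=o(s)$. Lemma 4.4 completes the proof. ∎

## 5 Proofs of auxiliary lemmas

**Proof of Lemma 4.1.** By the chain rule, the risk at $\theta$ equals $\sum_i\rho_i(\theta)$. Here $\rho_i(\theta)\ge0$ is the expected divergence from $\mathrm{Po}(\theta_i)$ to the conditional law of the $i$-th future count under $\hat q$, given the future counts $Y_1,\dots,Y_{i-1}$.

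Draw a uniform $s$-subset $S$ and a uniform $I\in S$. Give the sites in $S\setminus\{I\}$ independent rates from $\pi$, and give the sites outside $S$ the rate $b$. Put the real site, with rate $\lambda$, at position $I$. Simulate all other sites, including $Y_1,\dots,Y_{I-1}$. Run the given procedure and report the conditional law for site $I$. This is a one-site procedure with $K$ rounds, and it is plug-in if the original is.

If $\lambda\sim\pi$, then $I$ is uniform on $S$ given $(S,\theta)$. Hence $\int\rho\,d\pi\le M$. If $\lambda=b$, then given $(S\setminus\{I\},\theta)$, the index $I$ is uniform on the other $n-s+1$ sites. Hence $\rho(b)\le M\eta/(1-\eta)$ and $\mathbb E_bT\le r/(1-\eta)$. The left side of the asserted inequality is therefore at least $\int\{\rho(\lambda)+e^{L-\log L}\rho(b)\}\,\pi(d\lambda)$.

Write $q$ for the reported law, and put $z=L-\log L-\ell_K$. A change of measure gives
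$$\rho(\lambda)+e^{L-\log L}\rho(b)=\mathbb E_\lambda\big[\mathrm{KL}(\mathrm{Po}(\lambda),q)+e^{z}\,\mathrm{KL}(\mathrm{Po}(b),q)\big].$$
The bracket is minimized by $\bar q=\{\mathrm{Po}(\lambda)+e^z\mathrm{Po}(b)\}/(1+e^z)$, and $\bar q\le\mathrm{Po}(b)+e^{-z}\mathrm{Po}(\lambda)$. So the bracket is at least $\mathrm{KL}(\mathrm{Po}(\lambda),\bar q)\ge J(\lambda,z)$. Among Poisson laws, the minimizer has mean $\mu=(\lambda+e^zb)/(1+e^z)\in[b,b+\lambda e^{-z}]$. The bracket is then at least $D(\lambda,\mu)\ge J^{\rm e}(\lambda,z)$. ∎

**Proof of Lemma 4.2.** Write $\ell=\ell_K$ and $G=\{\ell\le x\}$. We have $\mathbb E_be^\ell\le1$ and $\mathbb E_b\ell=-D(b,\lambda)\mathbb E_bT$. The first fact gives $\mathbb P_b(G)\ge1-e^{-x}$. Since $ve^{-v}$ decreases on $[1,\infty)$, it also gives $\mathbb E_b[\ell;G^c]\le xe^{-x}$. By Jensen's inequality,
$$\mathbb P_\lambda(G)=\mathbb E_b[e^\ell;G]\ge\mathbb P_b(G)\exp\{\mathbb E_b[\ell;G]/\mathbb P_b(G)\}.$$
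Substituting the bounds proves the lemma. ∎

**Proof of Lemma 4.3.** Put $\gamma=1-\delta/2$ and $a_k=\gamma L_{K-k+1}$, so that $a_K=\gamma L$. Given $t_1\le(1-\delta)u$, the variable $\ell_1$ has mean at most $(1-\delta)L_K$ and variance $O(L_K\log L_K)$. Chebyshev's inequality gives
$$\mathbb P_{\lambda_u}(\ell_1\le a_1)\ge\mathbb P\{t_1\le(1-\delta)u\}-o(1).$$

Let $\Delta=\ell_{k+1}-\ell_k$. Given the past, $\Delta$ has mean $t_{k+1}L_K/u$ and $e^{-\Delta}$ has mean $1$. So $\Delta_+$ has conditional mean at most $t_{k+1}L_K/u+1$. Since $t_{k+1}$ is determined by the past,
$$\mathbb E_{\lambda_u}[t_{k+1};\ell_k\le a_k]=\mathbb E_b[t_{k+1}e^{\ell_k};\ell_k\le a_k]\le2re^{a_k}=2rL_{K-k}^\gamma .$$
Also $a_{k+1}-a_k\ge L_{K-k}/4$ and $L_{K-k}\ge e^{kL_K}$. Markov's inequality gives, for $1\le k<K$,
$$\mathbb P_{\lambda_u}(\ell_k\le a_k,\ \ell_{k+1}>a_{k+1})\le CL_KL_{K-k}^{-\delta/2}\le CL_Ke^{-k\delta L_K/2}.$$
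The sum of these bounds over $k\ge1$ tends to zero. ∎

**Proof of Lemma 4.4.** In the first round, reserve an extra count $X_i'$ with exposure $\varepsilon$ at every site. Binomial thinning separates it from the rest of the first-round count, and the two parts are independent. Run independent copies of the one-site procedure without using $X'$, and report the product of their outputs.

If the exposures requested for some round would exceed the budget, cancel that request and stop. In that case, plug in $(X_i'+1)/\varepsilon$ at every site. This event is independent of $X'$.

For large $n$, the sites above the background request at most $sT_n\le\varepsilon n$ in total. Stopping therefore requires the background sites to request more than $n(r-2\varepsilon)$. By Hoeffding's inequality, this has probability at most $\exp(-2n\varepsilon^2/T_n^2)$. By (4.1), stopping adds at most $(n/\varepsilon)\exp(-2n\varepsilon^2/T_n^2)=o(1)$ to the risk $\sum_i\rho(\theta_i)$. ∎

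**Proof of Lemma 4.5.** Write $D=D(\lambda,b)$, and take $\varepsilon>0$ with $t_1\ge\varepsilon$.

Suppose first that $D>3a/\varepsilon$. For large $a$ we then have $\log(\lambda/b)\ge6$. On the event $X_1\ge t_1\lambda/2$,
$$\ell_1\ge t_1\lambda\{\tfrac12\log(\lambda/b)-1\}\ge t_1D/3>a .$$
So both left sides are at most $De^{-\varepsilon\lambda/8}=O(1)$.

Suppose next that $D\le3a/\varepsilon$. Given $t_1$, the variable $\ell_1$ has mean $t_1D$ and variance $O(a\log a)$, uniformly in $\lambda$. The function $v\mapsto\min\{D,(a-v)_+\}$ is $1$-Lipschitz and equals $a\,g(t_1,a/D)$ at $v=t_1D$. This proves the first bound. For any fixed $\delta>0$, Chebyshev's inequality gives
$$D\,\mathbb P_\lambda(\ell_1\le a)\le D\,\mathbb P\{t_1\le(1+\delta)a/D\}+O(\log a).$$
Letting $\delta\to0$ proves the second. ∎

**Proof of Lemma 4.6.** Put $\gamma=(\bar b+\lambda_0)/2$ and $B=4/D(\gamma,\bar b)$. In round $k$, use exposure $t_k=BL_{m-k+1}$, and discard the site if $X_k<\gamma t_k$. If the site survives $m$ rounds, confirm it with $\hat\lambda=(X_m+1)/t_m$. We may regard all $m$ counts as drawn in advance. Since $T\le2BL$ and $t_m=BL$, part (a) follows from (4.1).

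For $\lambda\le\bar b$, round $k$ is passed with probability at most $e^{-t_kD(\gamma,\bar b)}=L_{m-k}^{-4}$. Hence
$$\mathbb E_\lambda T\le BL_m+B\sum_{k=1}^{m-1}L_{m-k}^{-3}\le2BL_m,$$
and confirmation has probability at most $\eta^4$. On confirmation $\hat\lambda>\lambda$, so $D(\lambda,\hat\lambda)\le\hat\lambda$. Since $\mathbb E_\lambda\hat\lambda^2\le C$, the Cauchy–Schwarz inequality completes (b).

For $\lambda\ge\lambda_0$, we have $\gamma\le\kappa\lambda$ with $\kappa=\gamma/\lambda_0<1$. Also $t_k\ge kBL_m$. So round $k$ discards the site with probability at most $e^{-ck\lambda L_m}$. Summing over $k$ gives (c). ∎

**Proof of Lemma 4.7.** On $[b,1/d]$, we have $x(\lambda)=0$ and $D(\lambda,b)$ increases. It is therefore enough to consider $\lambda\ge1/d$. This range is parametrized by $x\ge0$ through
$$\lambda(x)=\frac{x}{1-e^{-dx}}=\Big(\int_0^de^{-xy}\,dy\Big)^{-1}.$$
The integral is log-convex in $x$, so $v(x)=\log\{\lambda(x)/b\}>0$ is concave. We have
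$$\log D(\lambda(x),b)=\log b+\phi(v(x)),\qquad\phi(v)=\log(ve^v-e^v+1).$$
The function $\phi$ increases on $(0,\infty)$, and $\phi''(v)$ has the sign of $1+v-e^v<0$. Hence
$$F(x)=\log D(\lambda(x),b)-t^*x$$
is concave.

Put $x^*=\lambda^*-b$. By (2.1), $e^{-dx^*}=b/\lambda^*$. It follows that
$$\lambda(x^*)=\lambda^*,\qquad\lambda'(x^*)=\frac{1-bd}{1-b/\lambda^*},\qquad t^*x^*=rD(b,\lambda^*).$$
The first-order condition for $\lambda^*$ says that $\partial_\lambda\log D(\lambda,b)=r(1-b/\lambda^*)$ at $\lambda^*$. Thus $F'(x^*)=r(1-bd)-t^*=0$. By concavity, $\max F=F(x^*)=\log\mathcal V_{r,b}$. ∎

## 6 Discussion and conclusions

Equal exposures are asymptotically minimax for exactly sparse counts, and fail to be so under any fixed positive background. Pooling sites changes none of the results. A count with mean $\sum_ia_i\theta_i$, bought with exposure $\sum_ia_i$, is a sum of single-site counts of the same cost.

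Our results are first-order. The remainders in Theorems 2.2 and 2.3 decay slowly, and we make no claim about the gain at moderate $n$. Two cases remain open. One is the constant when $K-\log^*(n/s)$ stays bounded. The other is the sequential constant when rates may also fall below the background, so that one test must guard against departures in both directions.

## Appendix: Proofs for Section 3

### A.1 Proof of Proposition 3.1

Put $\psi(\lambda)=\mathbb E\min(\beta Y_\lambda,1)$ for prediction, and $\psi(\lambda)=\lambda\min(\beta,1)$ for estimation. In both cases $\psi(\lambda)\le\lambda$.

**Step 1: Lower bound.** Fix $\lambda>0$. Since $D(b_n,\lambda)\to\lambda$, inequality (4.3) and its version for $J^{\rm e}$ still hold. We have $\Lambda\ge-\lambda$ and $\Lambda/L\to\beta Y_\lambda$. By (4.2) and Fatou's lemma, $\liminf J(\lambda,z)/L\ge\mathbb E\min(\beta Y_\lambda,1)$. Directly from its definition, $J^{\rm e}(\lambda,z)/L\to\lambda\min(\beta,1)$. Now maximize over $\lambda$.

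**Step 2: Upper bound.** Take $t_1=r'$. If $X_1\ge1$, run the confirmation stage with $m=1$, $\bar b=\varepsilon/2$ and $\lambda_0=\varepsilon$. This uses two rounds, and $\mathbb E_bT\le r'+Cb_nL=r'+o(1)$.

Use $\hat\lambda$ at confirmed sites. At the other sites, estimate by $\mu=b_n+\eta$, or predict with
$$q_0(y)=(1-\eta)e^{-\mu}\mu^y/y!+\eta\,2^{-y-1}.$$
Either choice gives $\rho(b)=O(\eta)$. For large $n$,
$$\log\frac1{q_0(y)}\le\min\Big\{y\log\frac1\mu,\,L\Big\}+y^2+2,\qquad D(\lambda,\mu)\le\lambda\log\frac1\mu+\lambda^2+1 .$$
Since $\log(1/\mu)\sim L\min(\beta,1)$, the loss at an unconfirmed site is at most $(1+o(1))L\psi(\lambda)+\lambda^2+\lambda+2$.

For $\lambda\le\varepsilon$, this is at most $(\varepsilon+o(1))L$. For $\lambda>\varepsilon$, it is incurred with probability at most $e^{-r'\lambda}+Ce^{-c\lambda L}$. Thus
$$\sup_{\lambda>b}\rho(\lambda)\le L\Big\{\max_\lambda e^{-r'\lambda}\psi(\lambda)+\varepsilon+o(1)\Big\},$$
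and Lemma 4.4 applies. ∎

### A.2 Proof of Proposition 3.2

Begin with a pilot round of exposure $\varepsilon\le1$ at every site, and let $F$ be the fraction of zero counts. Let $\hat b$ be the projection of $-\varepsilon^{-1}\log F$ onto $[b_1,b_2]$. This is a Lipschitz function of $F$, and $|\mathbb EF-e^{-\varepsilon b}|\le\eta$. The variance bound for $F$ and Hoeffding's inequality give
$$n\,\mathbb ED(b,\hat b)\le C(1+n\eta^2)=o(s),\qquad\mathbb P(|\hat b-b|>\varepsilon)=O(e^{-cn}).$$

Let $\bar b$ be the smallest multiple of $\varepsilon$ that is at least $\hat b+\varepsilon$. It takes finitely many values. With the remaining budget, run the procedure of Section 4.5 tuned to background $\bar b$, sparsity $1$ and $r'=r-5\varepsilon$. Report $\hat b$ at unconfirmed sites. Now $T=O(\log n)$, so the conditions on $T_n$ in Lemma 4.4 hold.

There are constants $C_1,C_2$, depending only on $b_1$ and $b_2$, such that for all $\lambda\ge0$,
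$$|D(\lambda,\hat b)-D(\lambda,\bar b)|\le C_1\varepsilon(1+\lambda)\le C_2\varepsilon\{1+D(\lambda,\bar b)\}.\tag{A.1}$$
By (A.1), (4.8) and (4.1), the risk given the pilot is always $O(n)$. So the event $|\hat b-b|>\varepsilon$ contributes $o(1)$.

Off that event, $b\le\bar b\le b+3\varepsilon$. The bounds on mean exposure and false confirmation in Section 4.5 hold for every rate at most $\bar b$. The background sites therefore contribute at most $nD(b,\hat b)+o(1)$. At another site, use (4.8) if $\lambda\ge\bar b$, and $D(\lambda,\bar b)\le3\varepsilon$ if $b<\lambda<\bar b$. Together with (A.1), this bounds its contribution by
$$(1+C_2\varepsilon)(\mathcal V_{r',\bar b}+3\varepsilon)+C_2\varepsilon+o(1).$$
Since $\mathcal V$ is jointly continuous, a small enough $\varepsilon$ works for all $b\in[b_1,b_2]$. ∎

### A.3 Proof of Proposition 3.3

Take $b=0$ and $D(\lambda,\mu)=(\lambda-\mu)^2/2$. Now $\ell_k=\sum_{j\le k}(\lambda X_j-t_j\lambda^2/2)$ and $\Lambda\sim N(\lambda^2/2,\lambda^2)$. Replace Poisson predictive laws by unit-variance normal laws. Replace the estimate $(X+1)/t$ by $X/t$, whose risk is $1/(2t)$. Put $J^{\rm e}(\lambda,z)=D(\lambda,0)/(1+e^{-z})$, which is the minimum over plug-in laws in the proof of Lemma 4.1.

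Lemmas 4.1–4.3 keep their proofs, since the conditional variance of $\ell_1$ is $2t_1D(\lambda,0)$. In Lemma 4.4, split the first observation with independent Gaussian noise in place of thinning. In Lemma 4.5, the case $D>3a/\varepsilon$ follows from $\mathbb P_\lambda(\ell_1\le t_1D/3)\le e^{-\varepsilon D/9}$. Lemma 4.6 holds for any $0<\bar b<\lambda_0$, using Gaussian tail bounds and $\mathbb E_\lambda D(\lambda,\hat\lambda)^2\le C$.

Sections 4.3 and 4.4, with any such $\bar b$ and $\lambda_0$, and Step 1 of Section 4.5 now apply. The last gives the lower bound $\max_\lambda(\lambda^2/2)e^{-r\lambda^2/2}=1/(er)$.

It remains to replace the branching stage. Put $r'=r-5\varepsilon$ and $\lambda^*=\sqrt{2/r'}$. The cumulative observation at a site is a Brownian motion $W_t$ with drift $\lambda$. Inspect it at multiples of $2^{-j}$, and drop the site once $W_t\le\lambda^*(t-r')/2$. Promote the site if it survives until time $H$.

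Under $\lambda=0$, the crossing time in continuous time has mean $r'$. The inspected crossing times are integrable and decrease to it as $j\to\infty$. Fix $j$ so that the inspected time has mean at most $r'+\varepsilon$. Promotion then has probability at most $r/H$.

For $\lambda>\lambda^*/2$, the probability of ever crossing the line is $\exp\{-r'\lambda^*(\lambda-\lambda^*/2)\}$. Its product with $\lambda^2/2$ is largest at $\lambda=\lambda^*$, where it equals $1/(er')$. For $\lambda\le\lambda^*/2$, we have $\lambda^2/2\le1/(4r')<1/(er')$.

Use the confirmation stage with $\lambda_0=\lambda^*/2$ and $\bar b=\lambda_0/2$. Choose $A$ and $m$ as in Section 4.5, and take $H\ge Ce^Ar/\varepsilon$. This gives (4.8) with $1/(er')$ in place of $\mathcal V_{r',b}$, using at most $2^jH+\log^*(n/s)$ rounds. Lemma 4.4 completes the proof. ∎
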